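# Which Success Functions Guarantee a Unique Equilibrium in the Behavioral Multi-Target Attacker-Defender Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a simultaneous game in which a defender and an attacker, both subject to Prelec probability weighting, divide fixed budgets among several assets. Abdallah, Cason, Bagchi and Sundaram stated that its pure equilibrium is unique if the success functions satisfy certain curvature assumptions, all success probabilities are below $1/e$, and the players rank the assets in the same order. We replace these hypotheses by necessary and sufficient conditions. Among smooth, strictly monotone success functions with mild boundary behavior, we characterize the families that give exactly one Nash equilibrium, a pure one, for all asset values, sensitivities and budgets (the attack budget being positive). Under the earlier curvature assumptions, all that is required is strict concavity of the attacker's perceived success probability. The common ranking is thus unnecessary, while the constant $1/e$ cannot be raised for any behavioral attacker. For contest success functions with inherent defense and equally biased players, we obtain the exact threshold on the exponent. Finally, under the curvature and strict concavity assumptions, we treat several defenders and behavioral attackers with positive budgets, each asset being contested by one pair. Uniqueness is then guaranteed exactly when the conflict graph has no cycle of length divisible by four.

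## I. Introduction

The operator of a cyber-physical system must spread a limited security budget over many assets, while an adversary decides where to spend his own resources. When neither side observes the other, the interaction is a simultaneous allocation game. Standard models include the Colonel Blotto game [2] and its variants with continuous success probabilities [3]. Such a model gives a definite prediction only if its equilibrium is unique.

Human decision-makers also distort probabilities, giving too much weight to rare events and too little to likely ones [4], [5]. Abdallah, Cason, Bagchi and Sundaram [1] introduced this distortion into the multi-target game. Their Theorem 2 asserts that the pure strategy Nash equilibrium (PNE) is unique under three hypotheses: curvature conditions on the success functions (Assumption 1 below), a bound of $1/e$ on all success probabilities, and a common ordering of the players' asset values. Their argument uses Rosen's diagonal strict concavity [6]. It has a gap, described in Remark 2, and we do not rely on it.

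Other uniqueness results concern particular success functions and rational players. Xu and Lui [7] apply Rosen's theorem to product-form and proportion-form breach models. Korzhyk et al. [8], [9] prove interchangeability of equilibria in security games with bilinear payoffs. Lottery Blotto games with asymmetric values and their power-function generalizations are studied in [10], [11], and [11] gives sufficient conditions for uniqueness. For the lottery function on two battlefields, the recent paper [12] exhibits a game with three equilibria and identifies the budgets for which the equilibrium is always unique and locally stable. Conflict networks with commonly valued battles are treated in [13]. We know of no earlier condition on general success functions that is both necessary and sufficient.

In this paper, we give such a condition for the admissible success functions of Definition 1. It characterizes uniqueness across all values, sensitivities and budgets, and it covers mixed equilibria as well (Theorem 1). We deduce the theorem of [1] without the common ordering, and, for the exponential success function used there, without the bound $1/e$ (Corollary 1). We also show that no larger constant can replace $1/e$ in general (Proposition 1). We then characterize the conflict graphs on which uniqueness under Assumption 1 extends to several defenders and behavioral attackers (Theorem 2). Finally, we apply the criterion to contest success functions, which violate Assumption 1, and find that probability weighting can restore uniqueness (Corollary 2).

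Comparing the multipliers of two supposed equilibria is a familiar device; see [14] and the threshold arguments in [9]. Our contribution is a planar cone argument that makes this comparison exact. The sign argument in Theorem 2 follows the idea of the cycle criteria in [15], [16].

## II. The Multi-Target Security Game Framework

In this section, we recall the model of [1] and specify the success functions that we allow.

### A. Strategic Defender and Attacker

There are $n$ assets. If asset $i$ is compromised, the defender $\mathcal D$ loses $L_i>0$ and the attacker $\mathcal A$ gains $G_i>0$. The strategy spaces are
$$X=\Big\{\mathbf x\in\mathbb R^n_{\ge0}:\sum_i x_i\le B\Big\},\qquad Y=\Big\{\mathbf y\in\mathbb R^n_{\ge0}:\sum_i y_i\le P\Big\}.$$
Throughout, $B\ge0$ and $P>0$. (If $P=0$, nothing is attacked and every defense is optimal.)

### B. Success Functions

Asset $i$ is compromised with probability $p_i(x_i,y_i)$. Let $Q=[0,\infty)\times(0,\infty)$. Subscripts $x$ and $y$ on functions denote partial derivatives.

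**Definition 1.** A continuous function $p:\mathbb R^2_{\ge0}\to[0,1]$ is *admissible* if

- $p(x,0)=0$ for all $x$;
- $p$ is twice continuously differentiable on $Q$, with $p_x<0<p_y$ there;
- $p_x(0,y)/p(0,y)$ stays bounded as $y\downarrow0$.

An admissible function satisfies $0<p<1$ on $Q$. The main example in [1] is
$$p(x,y)=e^{-x-a}(1-e^{-y}),\qquad a\ge0,\tag{1}$$
where $a$ is the inherent defense of the asset.

## III. The Behavioral Multi-Target Security Game

### A. Nonlinear Probability Weighting

Player $k$ perceives a probability $p$ through the Prelec function [5]
$$w_k(p)=\exp\big[-(-\log p)^{\alpha_k}\big],\qquad \alpha_k\in(0,1],$$
with $w_k(0)=0$. The player is *rational* if $\alpha_k=1$ and *behavioral* otherwise. The parameters $\alpha_{\mathcal D}$ and $\alpha_{\mathcal A}$ are fixed and may differ.

### B. Game Formulation

The defender minimizes $C_{\mathcal D}$ over $X$ and the attacker maximizes $U_{\mathcal A}$ over $Y$, where
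$$C_{\mathcal D}(\mathbf x,\mathbf y)=\sum_iL_i\,w_{\mathcal D}(p_i(x_i,y_i)),\qquad U_{\mathcal A}(\mathbf x,\mathbf y)=\sum_iG_i\,w_{\mathcal A}(p_i(x_i,y_i)).$$
Mixed strategies are evaluated by the expectations of these payoffs. The term *Nash equilibrium* includes mixed equilibria.

**Definition 2.** Let $\mathcal P$ be a family of admissible functions. A *$\mathcal P$-game* is a game as above, with any number of assets, values and budgets, in which
$$p_i(x,y)=q_i(\beta_ix,\gamma_iy),\qquad q_i\in\mathcal P,\quad \beta_i,\gamma_i>0.$$
The *sensitivities* $\beta_i,\gamma_i$ measure the effect of one unit of investment on asset $i$.

For admissible $p$, define the logarithms of the perceived marginal returns on $Q$ by
$$\varphi^p=\log\big(-\partial_x\,w_{\mathcal D}(p)\big),\qquad \psi^p=\log\big(\partial_y\,w_{\mathcal A}(p)\big),\qquad \Phi^p=(\varphi^p,\psi^p).$$
We omit $p$ when it is clear. Put
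$$s=-\log p,\qquad \rho=-\frac{p\,p_{yy}}{p_y^2},\qquad \kappa_k=\alpha_ks^{\alpha_k-1}+\frac{1-\alpha_k}{s}.$$
Then $s_x>0>s_y$, and
$$e^{\varphi}=\alpha_{\mathcal D}s^{\alpha_{\mathcal D}-1}e^{-s^{\alpha_{\mathcal D}}}s_x,\qquad e^{\psi}=\alpha_{\mathcal A}s^{\alpha_{\mathcal A}-1}e^{-s^{\alpha_{\mathcal A}}}|s_y|.$$
The last requirement of Definition 1 therefore gives
$$e^{\varphi(0,y)}\to0\quad\text{as }y\downarrow0,\tag{2}$$
and differentiation gives
$$\begin{aligned}\varphi_x&=-\kappa_{\mathcal D}s_x+s_{xx}/s_x,&\varphi_y&=\kappa_{\mathcal D}|s_y|+s_{xy}/s_x,\\ \psi_x&=-\kappa_{\mathcal A}s_x+s_{xy}/s_y,&\psi_y&=|s_y|\,(\kappa_{\mathcal A}-1-\rho).\end{aligned}\tag{3}$$

## IV. Existence of Pure Strategy Nash Equilibrium

In this section, we collect the consequences of diminishing returns and examine the bound $1/e$. Our first condition on a success function is the following.

**(C1)** On $Q$, $\varphi$ is strictly decreasing in $x$ and $\psi$ is strictly decreasing in $y$.

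Equivalently, $w_{\mathcal D}(p)$ is strictly convex in $x$ for each $y>0$, and $w_{\mathcal A}(p)$ is strictly concave in $y$ for each $x\ge0$.

**Lemma 1.** *Suppose that every $p_i$ is admissible and satisfies (C1).*

*(i) The attacker has a unique best response to each defense. The defender has a unique best response to each $\mathbf y\ne\mathbf 0$. These responses spend the whole budget.*

*(ii) A PNE exists, and every Nash equilibrium is pure.*

*(iii) At a PNE there are $\lambda,\mu>0$ such that each asset satisfies one of*
$$\begin{aligned}&y_i>0,\quad G_ie^{\psi^{p_i}(x_i,y_i)}=\mu,\quad L_ie^{\varphi^{p_i}(x_i,y_i)}\le\lambda\ \text{ with equality if }x_i>0;\\ &x_i=y_i=0,\quad G_ie^{\psi^{p_i}(0,t)}\le\mu\ \text{ for all }t>0.\end{aligned}\tag{4}$$
*Conversely, a profile of positive investments that spends both budgets and satisfies (4) is a PNE.*

*Proof.* Against any pure or mixed defense, the attacker's payoff is continuous, strictly concave and strictly increasing. His best response is therefore unique and pure, and it spends $P$. Against $\mathbf y\neq\mathbf 0$, the defender's cost does not depend on $x_i$ when $y_i=0$, and it is strictly convex and strictly decreasing in the remaining coordinates. Her best response is therefore unique and pure, spends $B$, and puts nothing on unattacked assets. This proves (i) and the purity claim.

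By [6, Theorem 1], a game with finitely many players has a PNE if the strategy sets are nonempty, compact and convex subsets of Euclidean spaces, and each payoff is continuous and concave in the player's own strategy. This gives existence.

The first line of (4) consists of the usual first-order conditions. For the second line, transfer $\varepsilon$ from an attacked asset to asset $i$. Optimality gives $G_iw_{\mathcal A}(p_i(0,\varepsilon))\le\mu\varepsilon+o(\varepsilon)$. Concavity gives $w_{\mathcal A}(p_i(0,\varepsilon))\ge\varepsilon e^{\psi^{p_i}(0,t)}$ for $\varepsilon<t$. Now let $\varepsilon\downarrow0$. The converse holds because first-order conditions suffice in convex problems. ∎

We next recall the curvature assumptions of [1]. We read their monotonicity requirements as strict, as the uniqueness argument there does. The further requirement in [1] that $p\to0$ as $x\to\infty$ is not needed, although all our examples satisfy it.

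**Assumption 1.** The function $p:\mathbb R^2_{\ge0}\to[0,1]$ is continuous, twice continuously differentiable on $Q$, and satisfies $p(x,0)=0$. On $Q$,

- $p$ is strictly decreasing and log-convex in $x$;
- $p$ is strictly increasing and concave in $y$;
- $p\,p_{xy}\le p_xp_y$.

**Lemma 2.** *Under Assumption 1, $p$ is admissible and*
$$\varphi_x<0,\qquad\varphi_y>0,\qquad\psi_x<0\qquad\text{on }Q.\tag{5}$$
*Moreover, $w_{\mathcal A}(p)$ is strictly concave in $y$, so that (C1) holds, in each of the following cases:*

*(a) $\alpha_{\mathcal A}<1$ and $p<1/e$ everywhere;*

*(b) $\alpha_{\mathcal A}=1$ and $p$ is strictly concave in $y$;*

*(c) $p$ is given by (1), with any $a\ge0$ and any $\alpha_{\mathcal A}\in(0,1]$.*

*Proof.* A convex, strictly decreasing function on a half-line has negative derivative, so $p_x<0$. Likewise $p_y>0$. The assumption also gives $s_{xx}\le0$, $s_{xy}\ge0$ and $\rho\ge0$. Thus $s_x(0,y)=|p_x(0,y)|/p(0,y)$ is nondecreasing in $y$, and hence bounded as $y\downarrow0$. So $p$ is admissible, and (5) follows from (3).

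In case (a), $s>1$, so $\kappa_{\mathcal A}<1$ and $\psi_y<0$. Case (b) is immediate. In case (c), $1+\rho=e^y$ and $s\ge-\log(1-e^{-y})>e^{-y}$. Hence
$$\kappa_{\mathcal A}\le\alpha_{\mathcal A}e^{(1-\alpha_{\mathcal A})y}+(1-\alpha_{\mathcal A})e^y<e^y,$$
and again $\psi_y<0$. ∎

The constant in case (a) is optimal. To show this, we use the functions
$$p_{c,N}(x,y)=\frac{c}{(1+x)^2}\cdot\frac{y}{(1+y^N)^{1/N}},\qquad 0<c\le1,\quad N\in\{1,2,\dots\}.\tag{6}$$
They satisfy Assumption 1 and $p_{c,N}<c$, and direct differentiation gives $\rho=(N+1)y^N$.

**Proposition 1.** *Let $p$ satisfy Assumption 1, and suppose that $w_{\mathcal A}(p(x_0,\cdot))$ is not concave for some $x_0\ge0$. Then, for suitable positive budgets, the game with two copies of $p$ and all values equal to $1$ has no PNE. For every $\alpha_{\mathcal A}<1$ and $c\in(1/e,1]$, there is such a $p$ with $p<c$.*

*Proof.* Let $H=w_{\mathcal A}(p)$. By continuity, there are $x_0>0$ and $0<t<y_0$ with
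$$H(x_0,y_0+t)+H(x_0,y_0-t)>2H(x_0,y_0).$$
Take $B=2x_0$ and $P=2y_0$, and suppose that $(\mathbf x,\mathbf y)$ is a PNE. By strict monotonicity, both budgets are spent. If $y_1=y_2$, strict convexity forces $x_1=x_2=x_0$, and the displayed inequality gives the attacker a profitable deviation.

So assume $y_1>y_2$. We claim that $x_1>x_2$. If $y_2=0$, then $x_2=0$ and the claim holds. If $y_2>0$ and $x_1\le x_2$, then $x_2>0$ and, by (5), $\varphi(x_1,y_1)>\varphi(x_2,y_2)$. The defender would then move resources to asset 1. This proves the claim. By exchanging $y_1$ and $y_2$, the attacker now gains
$$\int_{y_2}^{y_1}\big(e^{\psi(x_2,u)}-e^{\psi(x_1,u)}\big)\,du>0,$$
a contradiction.

For the last statement, fix $y\in(1/(ec),1)$ and evaluate $p_{c,N}$ at $(0,y)$. As $N\to\infty$, we have $\rho\to0$ and $s\to-\log(cy)\in(0,1)$, so $\kappa_{\mathcal A}$ tends to a limit above $1$. By (3), $\psi_y(0,y)>0$ for large $N$. ∎

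## V. Properties of the Equilibrium

### A. Uniqueness of PNE

For admissible $p,q$ and points $z,z'\in Q$, define
$$J_{p,q}(z,z')=\det\big(\partial_x\Phi^p(z),\,\partial_y\Phi^q(z')\big)=\varphi^p_x(z)\,\psi^q_y(z')-\psi^p_x(z)\,\varphi^q_y(z').$$
This is a Jacobian determinant whose two columns may come from different points and different assets. Our remaining conditions on a family $\mathcal P$ are the following.

**(C2)** $J_{p,q}(z,z')\ge0$ for all $p,q\in\mathcal P$ and $z,z'\in Q$.

**(C3)** For each $p\in\mathcal P$, the set of $z$ with $J_{p,p}(z,z)>0$ is dense in $Q$.

**Theorem 1.** *Fix $\alpha_{\mathcal D},\alpha_{\mathcal A}\in(0,1]$ and a family $\mathcal P$ of admissible functions. The following are equivalent.*

*(i) Every $\mathcal P$-game has exactly one Nash equilibrium, and it is pure.*

*(ii) Every $\mathcal P$-game with two assets has exactly one Nash equilibrium, and it is pure.*

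*(iii) Every member of $\mathcal P$ satisfies (C1), and $\mathcal P$ satisfies (C2) and (C3).*

*Proof.* Clearly (i) implies (ii).

**(iii) implies (i).** Passing from $q$ to $q(\beta x,\gamma y)$ replaces $\Phi^q(x,y)$ by $\Phi^q(\beta x,\gamma y)+(\log\beta,\log\gamma)$. So the functions $p_1,\dots,p_n$ of a $\mathcal P$-game themselves satisfy (C1)–(C3). By Lemma 1, it remains to exclude two distinct PNE.

*Step 1: two cones.* For $p\in\{p_1,\dots,p_n\}$ and points of $Q$, call
$$\Phi^p(x,y)-\Phi^p(\tilde x,y)\quad(x<\tilde x)$$
a *horizontal drop*, and call
$$\Phi^p(x,y)-\Phi^p(x,\tilde y)\quad(y<\tilde y)$$
a *vertical drop*. Let $\mathcal H\subset\mathbb R^2$ consist of all nonempty finite combinations, with positive coefficients, of $\mathbf e_1=(1,0)$ and horizontal drops. Define $\mathcal V$ in the same way from $\mathbf e_2=(0,1)$ and vertical drops. By (C1), vectors in $\mathcal H$ have positive first coordinate, and vectors in $\mathcal V$ have positive second coordinate. We claim that
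$$\det(\mathbf h,\mathbf v)\ge0\qquad\text{for all }\mathbf h\in\mathcal H,\ \mathbf v\in\mathcal V.\tag{7}$$

By bilinearity, it suffices to check generators. The cases $\mathbf h=\mathbf e_1$ and $\mathbf v=\mathbf e_2$ are clear. By (C2), $\det(\Phi^p(x,y),\partial_y\Phi^q(z'))$ is nondecreasing in $x$. Hence $\det(\mathbf h,\partial_y\Phi^q(z'))\le0$ for every horizontal drop $\mathbf h$ and every $z'$. So $\det(\mathbf h,\Phi^q)$ is nonincreasing in the attack investment, which gives (7).

*Step 2: one asset.* Take two PNE with multipliers $(\lambda,\mu)$ and $(\lambda',\mu')$, and set
$$\boldsymbol\delta=\big(\log(\lambda/\lambda'),\ \log(\mu/\mu')\big).$$
Fix an asset and drop its index. Let $z=(x,y)$ and $z'=(x',y')$ be its investments in the two equilibria. We show that
$$\begin{aligned}x'\ne x&\ \Longrightarrow\ \operatorname{sgn}\det(\boldsymbol\delta,\mathbf v)=\operatorname{sgn}(x'-x)\ \text{ for some }\mathbf v\in\mathcal V,\\ y'\ne y&\ \Longrightarrow\ \operatorname{sgn}\det(\mathbf h,\boldsymbol\delta)=\operatorname{sgn}(y'-y)\ \text{ for some }\mathbf h\in\mathcal H.\end{aligned}\tag{8}$$

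Exchanging the equilibria reverses all these signs, so assume $y\le y'$. If $y'=0$, then $z=z'=(0,0)$ and there is nothing to prove. So let $y'>0$.

If $y=0$, then $x=0$. In this case, use (2) to choose $t\in(0,y')$ with $Le^{\varphi(0,t)}\le\lambda$, and replace $z$ by $(0,t)$. This does not change the signs of $x'-x$ and $y'-y$. Now $z,z'\in Q$ in every case, and (4) gives
$$\Big(\log\frac\lambda L,\log\frac\mu G\Big)=\Phi(z)+\xi\mathbf e_1+\zeta\mathbf e_2,\qquad \Big(\log\frac{\lambda'}L,\log\frac{\mu'}G\Big)=\Phi(z')+\xi'\mathbf e_1.$$
Here $\xi,\xi',\zeta\ge0$ and $\xi x=\xi'x'=0$, and $\zeta=0$ if $y=y'$. Subtracting,
$$\boldsymbol\delta=\Phi(z)-\Phi(z')+(\xi-\xi')\mathbf e_1+\zeta\mathbf e_2.\tag{9}$$
With $\sigma=\operatorname{sgn}(x'-x)$, we have $\sigma(\xi-\xi')\ge0$. There are three cases to consider.

- If $x=x'$ and $y<y'$, the second coordinate of $\boldsymbol\delta$ is positive. Take $\mathbf h=\mathbf e_1$.

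- If $x\ne x'$ and $y=y'$, then $\sigma\boldsymbol\delta\in\mathcal H$. Take $\mathbf v=\mathbf e_2$.

- If $x\ne x'$ and $y<y'$, use (C3) to choose $z_0$ in the interior of the rectangle with corners $z,z'$ such that $J_{p,p}(z_0,z_0)>0$. For small $\varepsilon>0$, join $z$ to $z'$ by a monotone path of horizontal and vertical steps that includes
$$z_0-\sigma\varepsilon\mathbf e_1\ \to\ z_0\ \to\ z_0+\varepsilon\mathbf e_2.$$
Telescoping along this path turns (9) into $\boldsymbol\delta=\sigma\mathbf h+\mathbf v$ with $\mathbf h\in\mathcal H$ and $\mathbf v\in\mathcal V$. The two displayed steps contribute the summands $\mathbf h_0=-\varepsilon\partial_x\Phi(z_0)+o(\varepsilon)$ to $\mathbf h$ and $\mathbf v_0=-\varepsilon\partial_y\Phi(z_0)+o(\varepsilon)$ to $\mathbf v$. By (7),
$$\det(\mathbf h,\mathbf v)\ge\det(\mathbf h_0,\mathbf v_0)=\varepsilon^2J_{p,p}(z_0,z_0)+o(\varepsilon^2)>0.$$
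Since $\det(\boldsymbol\delta,\mathbf v)=\sigma\det(\mathbf h,\mathbf v)$ and $\det(\mathbf h,\boldsymbol\delta)=\det(\mathbf h,\mathbf v)$, both parts of (8) hold.

*Step 3: the budgets.* Suppose that the two PNE differ. Best responses are unique, so $\mathbf x\ne\mathbf x'$ and $\mathbf y\ne\mathbf y'$. Both budgets are spent, so each of $\mathbf x'-\mathbf x$ and $\mathbf y'-\mathbf y$ has entries of both signs. By (8), there are $\mathbf v^\pm\in\mathcal V$ and $\mathbf h^\pm\in\mathcal H$ with
$$\det(\boldsymbol\delta,\mathbf v^-)<0<\det(\boldsymbol\delta,\mathbf v^+),\qquad \det(\mathbf h^-,\boldsymbol\delta)<0<\det(\mathbf h^+,\boldsymbol\delta).$$
In particular, $\boldsymbol\delta\ne\mathbf 0$. Some positive combination $\mathbf v$ of $\mathbf v^+$ and $\mathbf v^-$ satisfies $\det(\boldsymbol\delta,\mathbf v)=0$. Since $\mathbf v\in\mathcal V$ is nonzero, $\mathbf v=c\,\boldsymbol\delta$ with $c\ne0$. Then one of $\det(\mathbf h^\pm,\mathbf v)$ is negative, contradicting (7).

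**(ii) implies (iii).** We establish the three conditions in turn.

*Condition (C1).* Fix $p\in\mathcal P$ and write $F=w_{\mathcal D}(p)$ and $H=w_{\mathcal A}(p)$. For $x\ge0$ and $y>0$, consider two copies of $p$ with all values $1$ and budgets $B=2x$, $P=2y$. The unique equilibrium is pure, spends both budgets, and is invariant under exchanging the assets. So it is $((x,x),(y,y))$, and
$$\begin{aligned}F(x+t,y)+F(x-t,y)&\ge2F(x,y)&&(0<t<x),\\ H(x,y+t)+H(x,y-t)&\le2H(x,y)&&(0<t<y).\end{aligned}$$
Since $x$ and $y$ are arbitrary and $F,H$ are continuous, $F$ is convex in $x$ and $H$ is concave in $y$.

Suppose that equality holds somewhere in the second line. Then the equal mixture of $(y+t,y-t)$ and $(y-t,y+t)$ is a best response to $(x,x)$. Against this mixture, the defender's cost is symmetric, convex and decreasing, so $(x,x)$ is optimal. This is a second equilibrium, contrary to (ii). The same argument with the players exchanged excludes equality in the first line. Hence (C1) holds.

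*Condition (C2).* Suppose that $J_{p,q}(z_1,z_2)<0$, where $z_j=(\bar x_j,\bar y_j)$. By (C1) and continuity, we may perturb the points so that their coordinates are positive, $\varphi^p_x(z_1)<0$ and $\psi^q_y(z_2)<0$. For small $\varepsilon>0$, take
$$p_1(x,y)=p(x,\varepsilon y),\quad p_2(x,y)=q(\varepsilon x,y),\quad B=\bar x_1+\bar x_2/\varepsilon,\quad P=\bar y_1/\varepsilon+\bar y_2.$$
The strategies that spend the budgets are
$$\mathbf x=(\bar x_1+u,\ \bar x_2/\varepsilon-u),\qquad \mathbf y=(\bar y_1/\varepsilon-t,\ \bar y_2+t),$$
where $u$ and $t$ range over compact intervals containing $0$ in their interiors. Choose the values so that each player's two marginal returns agree at $u=t=0$. The interior first-order conditions of the defender and the attacker are then, respectively, the first and second coordinates of
$$\Phi^p\big(z_1+(u,-\varepsilon t)\big)-\Phi^q\big(z_2+(-\varepsilon u,t)\big)=\Phi^p(z_1)-\Phi^q(z_2).$$

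The best responses $u=S(t)$ and $t=T(u)$ are single-valued by Lemma 1. They are continuous because the payoffs are continuous and the strategy sets are compact. Also $S(0)=T(0)=0$. Evaluate derivatives with superscript $p$ at $z_1$ and those with superscript $q$ at $z_2$. The implicit function theorem gives
$$S'(0)\,T'(0)=\frac{\varphi^q_y+\varepsilon\varphi^p_y}{\varphi^p_x+\varepsilon\varphi^q_x}\cdot\frac{\psi^p_x+\varepsilon\psi^q_x}{\psi^q_y+\varepsilon\psi^p_y}\ \xrightarrow[\ \varepsilon\downarrow0\ ]{}\ 1-\frac{J_{p,q}(z_1,z_2)}{\varphi^p_x\,\psi^q_y}>1.$$
For small $\varepsilon$, the map $S\circ T$ is thus a continuous self-map of a compact interval with an interior fixed point of slope above $1$. By the intermediate value theorem, it has another fixed point on each side. The game has at least three PNE, contrary to (ii).

*Condition (C3).* If (C3) fails, then by (C2) some $J_{p,p}(z,z)$ vanishes on an open disc in the interior of $Q$. By (C1), $\varphi_x\ne0$ at some point of the disc. Near that point, the level curve of $\varphi$ is a graph over $y$, and the derivative of $\psi$ along it is $J_{p,p}(z,z)/\varphi_x=0$. So there are distinct interior points $z,z'$ with $\Phi(z)=\Phi(z')$.

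Take two copies of $p$ with all values $1$ and $(B,P)=z+z'$. By Lemma 1(iii), placing $z$ on either asset and $z'$ on the other gives a PNE. This again contradicts (ii). ∎

**Remark 1.** The implication from (iii) to (i) needs $p$ to be twice differentiable, but does not use continuity of the second derivatives. The theorem also holds beyond the Prelec family. Its proof uses only that each $w_k$ is continuous with $w_k(0)=0$, is twice continuously differentiable with $w_k'>0$ on $(0,1)$, and satisfies $p\,w_k'(p)\to0$ as $p\downarrow0$.

We now return to the setting of [1].

**Corollary 1.** *Suppose that each $p_i$ satisfies Assumption 1 and that each $w_{\mathcal A}(p_i)$ is strictly concave in $y$. Then, for all positive values $L_i,G_i$ and all $B\ge0$, $P>0$, the game has exactly one Nash equilibrium, and it is pure. In particular, this holds whenever each $p_i$ falls under one of the cases (a)–(c) of Lemma 2.*

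*Proof.* Lemma 2 gives (C1), so $\psi_y\le0$. By (5), the term $\varphi^p_x\psi^q_y$ of $J_{p,q}$ is nonnegative and the term $-\psi^p_x\varphi^q_y$ is positive. Hence (C2) and (C3) hold for $\{p_1,\dots,p_n\}$. ∎

Cases (a) and (b) contain [1, Theorem 2] without its ordering hypothesis, since the argument in [1] takes $p_{yy}<0$. Case (c) removes the restriction $a\ge1$ that the bound $1/e$ imposes on (1). By Theorem 1, strict concavity is also necessary if the conclusion is to hold for all games built from a given family.

**Remark 2.** The proof in [1] claims that Rosen's symmetrized Jacobian, with weights $r_1,r_2>0$, is negative definite. It chooses the weights so that the coefficients of the mixed terms $u_iu_{n+i}$ in the quadratic form are nonpositive. However, $u_iu_{n+i}$ can have either sign. Other weights do not repair this. For rational players and the function (1), negative definiteness of the block of asset $i$ requires
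$$4r_1r_2L_iG_i\,(e^{y_i}-1)>(r_1L_i-r_2G_i)^2.$$
Letting $y_i\downarrow0$ forces $L_i/G_i=r_2/r_1$ for every $i$. So that test fails unless the players' values are proportional.

### B. Several Defenders and Attackers

Let $\Gamma$ be a finite bipartite graph without isolated vertices, with parallel edges allowed. Its vertices are defenders and attackers. Each edge is an asset, contested by its two endpoints. Every player $k$ has a parameter $\alpha_k$, a positive budget, and positive values for the incident assets. Payoffs are the sums of Section III taken over the incident assets.

Call such a game *regular* if every success function satisfies Assumption 1 and is strictly concave in $y$ after weighting by the attacker of that asset.

**Theorem 2.** *Fix $\Gamma$ and parameters $\alpha_k\in(0,1]$, with $\alpha_k<1$ for every attacker.*

*(i) If $\Gamma$ has no cycle of length divisible by four, then every regular game on $\Gamma$ has exactly one Nash equilibrium, and it is pure.*

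*(ii) If $\Gamma$ has such a cycle, then some regular game on $\Gamma$ with all success probabilities below $1/e$ has at least two PNE.*

*Proof.* By concavity, $p(x,y)\ge y\,p(x,1)$ for $y\le1$. Since $\alpha_a<1$ for each attacker $a$, it follows that $w_a(p(x,y))/y\to\infty$ as $y\downarrow0$, uniformly for bounded $x$. So each attacker's best response is positive on all his assets. As in Lemma 1, a PNE exists, all equilibria are pure, and all budgets are spent. The first line of (4) holds on every asset, with the multipliers of its two endpoints.

(i) Take two PNE. Let $\lambda_k,\lambda'_k$ be the multipliers of player $k$, and set $\delta_k=\log(\lambda_k/\lambda_k')$. Recall that $\varphi$ is strictly decreasing in $x$ and strictly increasing in $y$, while $\psi$ is strictly decreasing in both.

Suppose that a defender $d$ has $\delta_d>0$. She spends the same positive budget in both equilibria, so one of her assets has $x>0$ and $x'\le x$. On that asset, (4) gives $\varphi(z')<\varphi(z)$, which forces $y'<y$. Then $\psi(z')>\psi(z)$, so its attacker $a$ has $\delta_a<0$.

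Suppose next that an attacker $a$ has $\delta_a<0$. One of his assets has $y'\ge y$. On that asset, $\psi(z')>\psi(z)$ forces $x'<x$. Then $x>0$ and $\varphi(z')>\varphi(z)$, so its defender $d$ has $\delta_d<0$ by (4).

Exchanging the equilibria gives both statements with the signs reversed. Starting from any player with $\delta_k\ne0$, we therefore obtain an infinite walk whose roles and signs follow the pattern
$$(\text{defender},+)\to(\text{attacker},-)\to(\text{defender},-)\to(\text{attacker},+)\to(\text{defender},+).\tag{10}$$
Each player has one role and one sign. The first repeated player thus closes a cycle of length divisible by four, which is impossible.

Hence every $\delta_k$ is zero, and $\psi(z)=\psi(z')$ on every asset. If $x'<x$ on some asset, then $y'>y$ and $\varphi(z')>\varphi(z)$, contradicting (4). By symmetry $x'=x$, and then $y'=y$.

(ii) It suffices to construct two PNE on the component containing the cycle.

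*Signs.* Assign signs $\sigma_k\in\{\pm1\}$ around the cycle according to (10). Say that an edge is *owned* by its defender if its endpoints have opposite signs, and by its attacker otherwise. Each player on the cycle owns the edge to the next player. Extend the signs to the component one vertex at a time, so that each new vertex owns an edge to an earlier one. Every player now owns an edge. For small $\eta>0$, put $\delta_d=2\eta\sigma_d$ for defenders and $\delta_a=\eta\sigma_a$ for attackers.

*One edge.* Use $p=p_{1/e,N}$ from (6), which satisfies (C1) by Lemma 2(a). Fix an edge with endpoints $d,a$, and write $J=J_{p,p}(z,z)>0$. Let $z$ range over a compact segment in the open quadrant. For small $\eta$, the inverse function theorem gives an interior point $z'$, depending continuously on $z$, with $\Phi(z)-\Phi(z')=(\delta_d,\delta_a)$. Uniformly on the segment,
$$x'-x=\frac{|\psi_y|\,\delta_d+\varphi_y\,\delta_a}{J}+o(\eta),\qquad y'-y=\frac{|\varphi_x|\,\delta_a-|\psi_x|\,\delta_d}{J}+o(\eta).$$
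Thus the investment of the endpoint $k$ that does not own the edge changes with sign $\sigma_k$.

For this $p$, we have $s_{xy}=0$ and $s_{xx}=-s_x^2/2$. By (3), the leading term of the owner's change is a positive multiple of
$$\sigma_d\big[2(1+\rho-\kappa_a)-\kappa_d\big]\quad\text{if $d$ is the owner},\qquad \sigma_a\big[\kappa_d+\tfrac12-2\kappa_a\big]\quad\text{if $a$ is the owner}.$$
Take $x>0$ small, $y$ slightly below $1$, and then $N$ large. At this point $s$ is close to $1$ and $\rho$ is close to $0$, so the brackets are close to $-1$ and $-\tfrac12$. With the same $y$ and $N$ but $x$ large, $\kappa_a$ is close to $0$ and $0<\kappa_d\le1$, so both brackets are positive.

Use the segment between these two points, and take $\eta$ small enough for all edges. By continuity, on each edge we can choose $z$ to make the owner's change positive, negative or zero.

*Balancing the budgets.* If player $k$ owns all the edges at $k$, make that player's changes zero. Otherwise, give them sign $-\sigma_k$ on the owned edges. The changes of each player are then all zero or include both signs. So there are $\beta_i,\gamma_i>0$ such that
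$$\sum_{i\text{ at }d}\frac{x_i'-x_i}{\beta_i}=0\quad\text{for every defender }d,\qquad \sum_{i\text{ at }a}\frac{y_i'-y_i}{\gamma_i}=0\quad\text{for every attacker }a.$$

Give asset $i$ the success function $p(\beta_ix,\gamma_iy)$. Each player spends the same amount in the profiles $(x_i/\beta_i,\,y_i/\gamma_i)_i$ and $(x_i'/\beta_i,\,y_i'/\gamma_i)_i$. Take that amount as the player's budget. Choose the values so that all marginal returns equal $1$ in the first profile. In the second profile, all marginal returns of player $k$ then equal $e^{-\delta_k}\ne1$. The profiles are distinct, and both satisfy the first-order conditions, so both are PNE. ∎

In particular, a regular game in which one behavioral attacker faces any number of defenders has a unique equilibrium.

## VI. Effect of Perception on Uniqueness

In this section, we apply Theorem 1 to the contest success functions
$$p_i(x,y)=\frac{y^r}{y^r+(a_i+b_ix)^r},\qquad a_i,b_i>0,\tag{11}$$
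with a common exponent $r>0$. The case $r=1$ is the lottery function. These functions violate the last inequality of Assumption 1, and their values approach $1$. Define
$$\theta_\alpha(s)=(1-e^{-s})\Big(\alpha s^{\alpha-1}+\frac{1-\alpha}{s}\Big)-e^{-s},\qquad r^*(\alpha)=\frac1{\alpha+\sup_{s>0}\theta_\alpha(s)}.$$

**Corollary 2.** *Let $\alpha_{\mathcal D}=\alpha_{\mathcal A}=\alpha$. If $r\le r^*(\alpha)$, every game with success functions (11) has exactly one Nash equilibrium, and it is pure. If $r>r^*(\alpha)$, this conclusion fails for some game with two assets. Moreover, $r^*(1)=\tfrac12$, and $r^*(\alpha)\ge1$ for $\alpha\le\tfrac12$.*

*Proof.* The games in question are the $\{p\}$-games for the admissible function $p=y^r/(y^r+(1+x)^r)$. Put $t=r\log(y/(1+x))$, so that $p=1/(1+e^{-t})$, and write the perceived probability as $W(t)$. Since $ds/dt=-(1-p)$, we get $(\log W')'=\theta_\alpha(s)$. Also,
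$$\Phi=\Big(\log W'(t)+\log\frac r{1+x},\ \ \log W'(t)+\log\frac ry\Big).$$
Writing $\theta=\theta_\alpha(s)$, we obtain
$$\partial_x\Phi=-\frac{(1+r\theta,\ r\theta)}{1+x},\qquad\partial_y\Phi=\frac{(r\theta,\ r\theta-1)}{y},\qquad J_{p,p}(z,z')=\frac{1-r\big(\theta(z')-\theta(z)\big)}{(1+x)\,y'}.$$
So (C3) always holds. Since $s$ takes every positive value, (C2) is equivalent to $r(\sup\theta_\alpha-\inf\theta_\alpha)\le1$.

From $(1-e^{-s})/s>e^{-s}$ we get $\theta_\alpha(s)>-\alpha e^{-s}>-\alpha$. Also $\theta_\alpha(s)\to-\alpha$ as $s\downarrow0$. Hence $\inf\theta_\alpha=-\alpha$, and (C2) is equivalent to $r\le r^*(\alpha)$. Since $\theta_\alpha(s)>0$ for large $s$, this inequality implies $|r\theta|<1$, and therefore (C1). The first two claims now follow from Theorem 1.

For $\alpha=1$, we have $\theta_1(s)=1-2e^{-s}$, so $r^*(1)=\tfrac12$. Now let $\alpha\le\tfrac12$, and write
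$$\theta_\alpha(s)=\alpha\big[(1-e^{-s})s^{\alpha-1}-e^{-s}\big]+\frac{1-\alpha}{s}\int_0^sue^{-u}\,du.$$
The second term is at most $(1-\alpha)/e$. The bracket is at most $1-1/e=0.632\ldots$, as the following three cases show.

- For $s\le1$, it is at most $s^\alpha-e^{-1}$.
- For $1\le s\le2.55$, the Cauchy–Schwarz inequality gives $1-e^{-s}=\int_0^se^{-u}\,du\le\sqrt{s/2}$. So the bracket is at most $2^{-1/2}-e^{-2.55}<0.63$.
- For $s\ge2.55$, it is at most $s^{-1/2}<0.63$.

Thus $\theta_\alpha\le\alpha(1-1/e)+(1-\alpha)/e\le\tfrac12$, and $r^*(\alpha)\ge1$. ∎

With the lottery function, rational players satisfy (C1) but not (C2). The proof of Theorem 1 then produces games with at least three PNE, in line with the example in [12]. If the players instead share a parameter $\alpha\le\tfrac12$, the equilibrium is always unique. The rational case of Corollary 2 is close to the setting of [11], and we make no claim of priority for that special case.

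## VII. Conclusion

This paper characterized the families of admissible success functions for which the Behavioral Multi-Target Security Game has a single, pure equilibrium for all values, sensitivities and budgets. Any failure is already visible with two assets. Under the curvature assumptions of [1], the criterion reduces to strict concavity of the attacker's perceived success probability, with no relation required between the players' values. For regular games with several defenders and behavioral attackers, cycles of length divisible by four are the only obstruction to uniqueness. Natural next questions are to characterize uniqueness when the values are fixed, and to allow several defenders or attackers to invest in the same asset.

## References

[1] M. Abdallah, T. Cason, S. Bagchi, and S. Sundaram, "The effect of behavioral probability weighting in a simultaneous multi-target attacker-defender game," in *European Control Conference*, 2021. arXiv:2103.03392.

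[2] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, 2006.

[3] P. Guan, M. He, J. Zhuang, and S. C. Hora, "Modeling a multitarget attacker–defender game with budget constraints," *Decision Analysis*, vol. 14, 2017.

[4] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, 1979.

[5] D. Prelec, "The probability weighting function," *Econometrica*, vol. 66, 1998.

[6] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, 1965.

[7] Y. Xu and J. C. S. Lui, "Multi-dimensional network security game: How do attacker and defender battle on parallel targets?" in *NetGCoop*, 2014.

[8] D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe, "Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness," *Journal of Artificial Intelligence Research*, vol. 41, 2011.

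[9] D. Korzhyk, V. Conitzer, and R. Parr, "Security games with multiple attacker resources," in *IJCAI*, 2011.

[10] G. J. Kim, J. Kim, and B. Kim, "A lottery Blotto game with heterogeneous items of asymmetric valuations," *Economics Letters*, vol. 173, 2018.

[11] X. Li and J. Zheng, "Pure strategy Nash equilibrium in 2-contestant generalized lottery Colonel Blotto games," *Journal of Mathematical Economics*, vol. 103, 2022.

[12] "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[13] J. Xu, Y. Zenou, and J. Zhou, "Equilibrium characterization and shock propagation in conflict networks," *Journal of Economic Theory*, vol. 206, 2022.

[14] A. Orda, R. Rom, and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Transactions on Networking*, vol. 1, 1993.

[15] L. Bassett, J. Maybee, and J. Quirk, "Qualitative economics and the scope of the correspondence principle," *Econometrica*, vol. 36, 1968.

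[16] C. Soulé, "Graphic requirements for multistationarity," *ComPlexUs*, vol. 1, 2003.
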